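# Fairness in Hindsight When the Population Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness-in-hindsight (FH), introduced by Gupta and Kamble, requires that nobody be treated much worse than a similar individual was treated earlier. Their algorithm learns the utility of decisions, but it is given the distribution of individuals. We ask how much of this distribution a principal needs to know. Suppose she must make $T$ decisions and holds only $N$ unlabeled samples from the population. No number of samples that is independent of the metric space suffices to learn a near-optimal Lipschitz decision-rule. We nevertheless give a policy that is FH on every sample path and has regret at most $RT^2/(2N)$ against the best such rule. This holds on every metric space and for every utility that is $R$-Lipschitz in the decision, and we prove a matching lower bound. If FH is enforced within seasons of $T$ decisions, no initial data are needed, and the total regret over any number of seasons is at most $3RT/2$. The results rest on one property of FH: by becoming gradually more generous, a principal can pay only the square of the fairness violations in her plan.

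## 1. Introduction

Individual fairness asks that a decision-rule be Lipschitz in a metric on individuals (Dwork et al. 2012). Gupta and Kamble (2018) carried this requirement over to sequential decisions. Under *fairness-across-time* (FT), any two decisions must satisfy the Lipschitz inequality. Under *fairness-in-hindsight* (FH), only the half of the inequality that protects the later individual is imposed. They showed that FH leaves room to learn an unknown utility model. Their algorithm, CaFE, explores with small decisions and then adopts the best Lipschitz rule for the model it has identified.

That last step needs a second input. A Lipschitz rule compromises between similar individuals whom the principal would prefer to treat differently, and the right compromise depends on how common each of them is. CaFE is told these frequencies exactly. We ask what happens when the principal knows her utility but does not know *who is coming*.

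**Example 1.** *A bank's applicants have one of $C$ profiles. Applicants with the same profile must be treated alike, although the bank can tell that some are profitable and others are not. The best fair rule lends to a profile when its profitable applicants outweigh the others. If $C$ far exceeds the number of files the bank has seen, then it knows nothing about most profiles, and no fair rule that it writes down can be reliably close to optimal.*

The example suggests that the data required must grow with the size of the context space, and hence exponentially with its dimension. Our main result is that under FH it need not grow at all. Let $T$ be the horizon, $N$ the number of archived contexts, and $R$ the Lipschitz constant of the utility in the decision. We prove the following.

1. An explicit FH policy has regret at most $RT^2/(2N)$ against the best Lipschitz rule, on every metric space (Theorem 1). The utility need not be concave in the decision or continuous in the context.
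2. The worst-case regret is $\Theta(RT^2/(N+T))$ whenever $N+T\le T^2/400$ (Proposition 3). Thus a regret of $\epsilon R$ per decision calls for about $1/\epsilon$ archived files per decision.
3. If precedents bind within seasons of $T$ decisions, past seasons can serve as the archive. The total regret is then at most $3RT/2$, however many seasons there are (Corollary 1).

These results are possible because an FH policy need not follow a Lipschitz rule. It is bound only by decisions it has actually made. The next example gives the intuition for how this freedom pays for statistical error.

**Example 2.** *Suppose that a profile in Example 1 has probability $p$ and is nearly balanced. Misjudging it from $N$ files costs about $T\sqrt{p/N}$. However, the bank can wait for a profitable applicant before it first lends to the profile, and so gain about one unit over any static rule. The net loss satisfies*
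$$T\sqrt{p/N}-1\le pT^2/(4N).$$
*The right side sums to $T^2/(4N)$ whatever the number of profiles.*

A general metric space does not split into profiles, and a single decision can constrain much of the population. We therefore work with *schedules*, which plan how the decision for each context will rise during the horizon. A schedule may violate fairness. We show that it can be converted into an exactly FH policy at a cost quadratic in its violations, and that this quadratic objective can be optimized from samples at a dimension-free rate. We call the resulting policy *Rehearse, Sweep and Top up* (ReST).

Section 2 discusses the setting, and Section 3 reviews earlier work. Section 4 gives the model and relates FH policies to schedules. Section 5 contains the learning results, and Section 6 concludes.

## 2. Motivation and Discussion

There are three natural sources for the samples.

1. **Archives.** A lender entering a market can often obtain many more applicant files than it will process. The files need not record any decision or outcome.
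2. **Seasons.** Admissions, grants and markdowns are often organized in rounds, with comparisons made within a round. Earlier rounds then supply data without supplying precedents.
3. **Simulators.** A known distribution may have too large a support for the Lipschitz program to be written down. ReST needs only draws from it and distances between the drawn points.

**The issue of the benchmark.** Like Gupta and Kamble, we measure regret against the best static Lipschitz rule. Small regret does not mean that this rule has been identified. It means that the policy earns almost as much while remaining fair. In a large space, an FH policy that knows the population can earn considerably more than any static rule (Example 3). Theorem 1 therefore also gives a stronger comparison: up to $O(RT/N)$ per decision, ReST earns as much as the best fully informed FH policy of horizon $N$.

## 3. Related Literature

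The two papers closest to ours are Gupta and Kamble (2018) and Xue et al. (2026). The first supplies our model and treats finitely many contexts with a known distribution. The second studies linear contextual bandits on $[0,1]^p$ with an unknown context distribution, and requires the rule used in each round to be globally Lipschitz. For $p\ge4$ and the $\ell_1$ metric, their minimax regret is $T^{(p-2)/(p-1)}$ up to logarithmic factors, because the best rule depends nonparametrically on the population. Their constraint and feedback differ from ours, so the rates are not directly comparable. Proposition 2 shows that a similar obstacle arises in our model for policies that use Lipschitz rules, and Theorem 1 shows that FH removes it.

Other work on one-sided temporal constraints learns the utility for a single group or finitely many groups (Salem et al. 2021, Chen 2021, Jia et al. 2023). Heidari and Krause (2018) adjust each prediction to be consistent with recent ones, as our repair steps do. Gillen et al. (2018) and Bechavod et al. (2020) allow some violations while the metric is unknown. In the batch setting, Petersen et al. (2021) post-process predictions on a given set of individuals. Rothblum and Yona (2018) observe that exact fairness does not generalize from a sample. They obtain approximate fairness with a sample size governed by the Rademacher complexity of a hypothesis class. We know of no earlier guarantee that combines exact FH, competition with all Lipschitz rules, and no dependence on the metric space.

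Several of our tools are borrowed.

- The top-up is the envelope of McShane (1934).
- Linearizing a utility through level sets follows Ishikawa (2003) and Bach (2019).
- A squared penalty on constraint violations appears in the dual of quadratically regularized optimal transport (Blondel et al. 2018). Genevay et al. (2016) optimize transport duals by stochastic gradients.
- Alternating objective steps with random feasibility steps follows Nedić (2011). The $1/N$ rate is of the kind known for smooth losses that vanish at the optimum (Srebro et al. 2010).
- The exchange of two individuals in Lemma 2 resembles the analysis of random pivoting by Ailon et al. (2008) and Veldt (2022).

## 4. Static and Dynamic Models

**The static model.** Contexts are drawn from a distribution $\mathcal D$ on a measurable space $\mathcal C$ with a jointly measurable pseudometric $d_{\mathcal C}$. Fix $K>0$ and write $d=Kd_{\mathcal C}$. Decisions lie in $[0,1]$, and individuals prefer higher ones. The principal's expected utility $\bar u(x,c)$ is bounded and measurable, and for some $R>0$,
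$$|\bar u(x,c)-\bar u(x',c)|\le R|x-x'|\qquad\text{for all }x,x',c.$$
We write $\bar u'$ for its derivative in $x$, set to $0$ where the derivative does not exist.

A rule $\phi:\mathcal C\to[0,1]$ is *$K$-Lipschitz* if $|\phi(c)-\phi(c')|\le d(c,c')$ for all $c,c'$. Let $U_K$ be the supremum of $\mathbb E_{\mathcal D}\,\bar u(\phi(c),c)$ over measurable $K$-Lipschitz rules.

**The dynamic model.** Contexts $c_1,\dots,c_T$ are drawn independently from $\mathcal D$. A policy chooses $x_t$ after seeing $c_t$. It may randomize, and we regard its random seed as drawn at the start. Thus $x_t=\phi_t(c_t)$, where the rule $\phi_t$ is determined before $c_t$ arrives.

**Definition 1** (Gupta and Kamble 2018). A policy is *FH* if, for every sequence of contexts and every value of its other inputs,
$$x_t\ge x_s-d(c_s,c_t)\qquad\text{for all }s<t.$$
It is *FT* if, in the same sense, $|x_t-x_s|\le d(c_s,c_t)$ for all $s,t$.

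Equivalently, a policy is FH if $\phi_t\ge\ell_t$ for all $t$, where
$$\ell_t(c)=\max\Big\{0,\ \max_{s<t}\big(x_s-d(c_s,c)\big)\Big\}.$$
Let $v_T$ be the supremum of the expected utility per period over FH policies of horizon $T$ that know $\mathcal D$. Every Lipschitz rule is an FH policy, so $v_T\ge U_K$. The gap can be large.

**Example 3 (twins).** *Let $\mathcal C=\{1,\dots,C\}\times\{-1,1\}$. Set $d=0$ between the twins $(j,1)$ and $(j,-1)$, and $d=1$ between different pairs. Decision $x$ for context $(j,a)$ yields the deterministic utility $Rax$.*

*If $\mathcal D$ is uniform, then $U_K=0$. Consider the FH policy that chooses $1$ when $a=1$ and $\ell_t(c_t)$ otherwise. It loses $R$ only when a negative twin follows its positive twin, so it earns at least $R(T/2-T^2/(8C))$. For $C=T$, this is $3RT/8$.*

**Remark.** Proposition 1 in the arXiv version of Gupta and Kamble (2018) bounds $T(v_T-U_K)$ by $2\sup|\bar u|$. Example 3 shows that the constant must grow with the number of contexts. In our model it can be taken to be $R|\mathcal C|$, since each $\ell_t$ is $K$-Lipschitz and $\sum_t(x_t-\ell_t(c_t))\le|\mathcal C|$. Their conclusion that $v_T\to U_K$ for finite $\mathcal C$ therefore still holds here.

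**Schedules.** We now describe the extra freedom of FH policies by a static object.

**Definition 2.** A *schedule* is a measurable function $z:\mathcal C\times\mathbb R\to[0,1]$ such that each $z(c,\cdot)$ is nonincreasing and right-continuous, equals $1$ on $(-\infty,0)$, and equals $0$ on $[1,\infty)$.

The value $z(c,y)$ is the fraction of the horizon during which we plan to give $c$ more than $y$. When a fraction $\theta\in(0,1)$ of the horizon has elapsed, the schedule proposes the decision $q(c,\theta)\in[0,1]$ determined by
$$q(c,\theta)>y\iff\theta>1-z(c,y).\tag{1}$$

Write $\langle f,g\rangle=\mathbb E_{\mathcal D}\int_0^1f(c,y)g(c,y)\,dy$, and let $\|\cdot\|$ be the associated norm. Since $\bar u(x,c)=\bar u(0,c)+\int_0^1\bar u'(y,c)\mathbf 1\{x>y\}\,dy$, the average utility of the proposals is
$$A(z):=\mathbb E_{\mathcal D}\int_0^1\bar u(q(c,\theta),c)\,d\theta=\mathbb E_{\mathcal D}\,\bar u(0,c)+\langle\bar u',z\rangle.\tag{2}$$
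We measure the violations of a schedule by
$$\Delta_z(c,c',y)=\big(z(c,y+d(c,c'))-z(c',y)\big)_+,\qquad Q(z)=\mathbb E\int_{\mathbb R}\Delta_z(c,c',y)^2\,dy,$$
where $c,c'$ are independent draws from $\mathcal D$. The function $A$ is affine and $Q$ is convex. A $K$-Lipschitz rule $\phi$ corresponds to the schedule $\mathbf 1\{\phi(c)>y\}$, which has the same utility and has $Q=0$.

To *sweep* a schedule, draw $T$ independent uniform variables on $(0,1)$, sort them as $\theta_1\le\dots\le\theta_T$, and set
$$p_t=q(c_t,\theta_t),\qquad x_t=\max_{s\le t}\big(p_s-d(c_s,c_t)\big).\tag{3}$$
Thus each proposal $p_t$ is topped up to the level that precedent requires.

**Proposition 1.**

1. *For every schedule $z$, the policy (3) is FH, and its expected utility per period is at least $A(z)-\frac{RT}{2}Q(z)$.*
2. *For every FH policy of horizon $S$, there is a random schedule $z$ such that $\mathbb EA(z)$ is the policy's expected utility per period and $\mathbb EQ(z)\le1/S$.*

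*Proof.* **Part 1.** Clearly $p_t\le x_t\le1$. Let $s<t$, and choose $r\le s$ with $x_s=p_r-d(c_r,c_s)$. By the triangle inequality,
$$x_t\ge p_r-d(c_r,c_t)\ge x_s-d(c_s,c_t).$$
Hence the policy is FH.

The sequence $(c_t,\theta_t)_{t\le T}$ has the law of $T$ independent draws from $\mathcal D\otimes\mathrm{Unif}(0,1)$, sorted by their second coordinate. Therefore $\mathbb E\sum_t\bar u(p_t,c_t)=TA(z)$. Also $x_t-p_t\le\sum_{s<t}(p_s-d(c_s,c_t)-p_t)_+$, so
$$\mathbb E\sum_t(x_t-p_t)\le T(T-1)\,\mathbb E\Big[\mathbf 1\{\theta<\theta'\}\big(q(c,\theta)-d-q(c',\theta')\big)_+\Big].\tag{4}$$
Here $(c,\theta)$ and $(c',\theta')$ are two independent draws and $d=d(c,c')$.

The positive part in (4) is the length of the set of $y$ with $q(c',\theta')\le y<q(c,\theta)-d$. Fix $c$, $c'$ and $y$. By (1), these two inequalities and $\theta<\theta'$ hold together exactly when
$$1-z(c,y+d)<\theta<\theta'\le1-z(c',y).$$
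Both arrival times must fall in one interval of length $\Delta_z(c,c',y)$, and in the right order. This has probability $\Delta_z(c,c',y)^2/2$. The right side of (4) therefore equals $T(T-1)Q(z)/2$. Each unit of top-up costs at most $R$, which proves the claim.

**Part 2.** Set $z(c,y)=\frac1S\sum_{t\le S}\mathbf 1\{\phi_t(c)>y\}$. The claim about $A$ follows from (2) and the independence of $c_t$ and $\phi_t$. Next,
$$\Delta_z(c,c',y)^2\le\Delta_z(c,c',y)\le\frac1S\sum_t\mathbf 1\{\phi_t(c')\le y<\phi_t(c)-d(c,c')\}.$$
Integrate over $y$ and use $\phi_t\ge\ell_t$. Since $c_t$ is independent of $(\phi_t,\ell_t)$, we may replace $c$ by $c_t$ in the expectation of the $t$-th term. This gives
$$\mathbb EQ(z)\le\frac1S\sum_t\mathbb E\big(x_t-d(c_t,c')-\ell_t(c')\big)_+=\frac1S\sum_t\mathbb E\big[\ell_{t+1}(c')-\ell_t(c')\big]\le\frac1S.\qquad\square$$

## 5. Dynamic Model with an Unknown Population

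The principal now knows $\bar u$ and $d$, but not $\mathcal D$. She holds an *archive* $b_1,\dots,b_N$ of independent draws from $\mathcal D$, independent of the arrivals. Archived contexts create no precedents. The regret of a policy is
$$\mathrm{Regret}=TU_K-\mathbb E\sum_{t=1}^T\bar u(x_t,c_t),$$
where the expectation includes the archive. Every policy has regret at most $RT$.

### 5.1. Learning with Lipschitz rules

We first show that the archive cannot be used to learn a good rule. In the twin space of Example 3, for $\sigma\in\{-1,1\}^C$, define
$$\mathcal D_\sigma(j,a)=\frac{1+a\sigma_j\beta}{2C}.$$

**Lemma 1.** *Let $\sigma$ be uniformly random, and let $0<\beta\le\min\{\frac12,\frac14\sqrt{3C/n}\}$. Then $\mathbb EU_K=R\beta/2$. Suppose $g:\{1,\dots,C\}\to[0,1]$ is computed from at most $n$ draws from $\mathcal D_\sigma$ and an independent seed. Then a fresh draw $(j,a)$ satisfies $\mathbb E[a\,g(j)]\le\beta/4$.*

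*Proof.* Given $\sigma$ and $g$, the mean of $a\,g(j)$ is $\frac\beta C\sum_i\sigma_ig(i)$. The Lipschitz rules are exactly the functions of $j$, and the best is $\mathbf 1\{\sigma_j=1\}$. This gives the first claim.

Fix $i$ and all signs other than $\sigma_i$. The Kullback–Leibler divergence between the two possible laws of $n$ draws is
$$\frac nC\,\beta\log\frac{1+\beta}{1-\beta}\le\frac nC\cdot\frac{2\beta^2}{1-\beta^2}\le\frac{8n\beta^2}{3C}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Now $\mathbb E[\sigma_ig(i)]$ is half the difference between the means of $g(i)$ under the two laws, so it is at most $1/4$. Summing over $i$ gives the second claim. $\square$

**Proposition 2.** *For every $N$ and $T$, there is a finite context space on which every policy whose rules $\phi_t$ are all $K$-Lipschitz has regret at least $RT/8$ for some $\mathcal D$.*

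*Proof.* Take $n=N+T$, $C=2n$ and $\beta=1/2$. Each $\phi_t$ depends only on $j$. By Lemma 1, the regret averaged over $\sigma$ is at least $RT(\beta/2-\beta/4)=RT/8$. $\square$

This applies in particular to CaFE with $\mathcal D$ replaced by any estimate.

### 5.2. Learning under FH

We learn a schedule instead. For a context $b$ and a schedule $z$, define
$$(P_bz)(c,y)=\operatorname{median}\big\{z(b,y+d(b,c)),\ z(c,y),\ z(b,y-d(b,c))\big\}.$$
This is again a schedule. It changes the plan for each context as little as possible to make it consistent with the plan for $b$.

Let $\Pi$ denote orthogonal projection in $L^2[0,1]$ onto the closed convex set of nonincreasing $[0,1]$-valued functions. We apply $\Pi$ separately to each context, and represent the result as in Definition 2. Neither $P_b$ nor $\Pi$ involves $\mathcal D$, and both preserve measurability.

> **Algorithm 1: Rehearse, Sweep and Top up (ReST)**
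>
> **Input:** the horizon $T$, the utility $\bar u$, the distance $d$, and an archive $b_1,\dots,b_N$.
>
> **Definitions:** Let $m=RT/2$ and $\lambda=1/(8m)$. Let $\tilde z_0(c,y)=1/2$ for $y\in[0,1)$.
>
> 1. **Rehearse.** For $k=1,\dots,N$, set
> $$z_k=\Pi(\tilde z_{k-1}+\lambda\bar u'),\qquad\tilde z_k=\tfrac12\big(z_k+P_{b_k}z_k\big).$$
> Let $\bar z=\frac1N\sum_kz_k$.
> 2. **Sweep.** At time $t$, form the proposal $p_t$ from $\bar z$ as in (3).
> 3. **Top up.** Choose $x_t=\max_{s\le t}(p_s-d(c_s,c_t))$.

**Theorem 1.** *For every context space, every $\mathcal D$, and all $N,T\ge1$, the following hold.*

1. *ReST is FH.*
2. *Its regret is at most $RT^2/(2N)$.*
3. *For every horizon $S\ge1$, its expected utility per period is at least*
$$v_S-\frac{RT}{2N}-\frac{2RT}{S}.$$

The idea is as follows. Each rehearsal step moves every context slightly toward the decision that the principal prefers for it. It then treats one archived context as a hypothetical precedent and moves everyone halfway toward obeying it. That context is distributed like the contexts it constrains. On average, therefore, the second move brings the schedule closer to every fair rule, by an amount proportional to $Q$. The initial squared distance to any fair rule is at most $1/4$ on every metric space, so the total progress available is bounded.

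**Lemma 2.** *For any schedules $z$ and $z^*$, and for $b\sim\mathcal D$,*
$$\mathbb E_b\Big\|\tfrac12(z+P_bz)-z^*\Big\|^2\le\|z-z^*\|^2-\tfrac14Q(z)+Q(z^*).$$

*Proof.* Put $e=z-z^*$ and $G_b=z-P_bz$. Both vanish for $y\notin[0,1)$, so we may integrate over all real $y$. Write $d=d(b,c)$. Since $z(b,y+d)\le z(b,y-d)$, we have
$$G_b(c,y)=\Delta_z(c,b,y-d)-\Delta_z(b,c,y),$$
and at most one of the two terms is nonzero. Hence
$$\mathbb E_b\|G_b\|^2=2Q(z).\tag{5}$$

To compute $\mathbb E_b\langle G_b,e\rangle$, shift $y$ by $d$ in the first term, and exchange the independent and identically distributed variables $b$ and $c$ in the second. We obtain
$$\mathbb E_b\langle G_b,e\rangle=\mathbb E_{b,c}\int\Delta_z(c,b,y)\,\big[e(c,y+d)-e(b,y)\big]\,dy.$$
Wherever $\Delta_z(c,b,y)>0$, the bracket equals
$$\Delta_z(c,b,y)-\big[z^*(c,y+d)-z^*(b,y)\big]\ \ge\ \Delta_z(c,b,y)-\Delta_{z^*}(c,b,y).$$
The inequality $r(r-r^*)\ge\frac34r^2-(r^*)^2$ now gives
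$$\mathbb E_b\langle G_b,e\rangle\ge\tfrac34Q(z)-Q(z^*).\tag{6}$$
Finally, $\|e-G_b/2\|^2=\|e\|^2-\langle G_b,e\rangle+\frac14\|G_b\|^2$. Substituting (5) and (6) proves the lemma. $\square$

**Lemma 3.** *Run the rehearsal with any $m>0$ and $\lambda=1/(8m)$. For every schedule $z^*$ and every $N$,*
$$\sum_{k=1}^N\mathbb E\big[A(z_k)-mQ(z_k)\big]\ \ge\ N\big[A(z^*)-4mQ(z^*)\big]-m.\tag{7}$$

*Proof.* Apply the variational inequality for the projection $\Pi$ to each context, and integrate over $\mathcal D$. This gives
$$\langle\tilde z_{k-1}+\lambda\bar u'-z_k,\ z^*-z_k\rangle\le0.$$
Together with (2), it implies
$$\begin{aligned}\|\tilde z_{k-1}-z^*\|^2&\ge\|z_k-z^*\|^2+2\langle\tilde z_{k-1}-z_k,\ z_k-z^*\rangle\\&\ge\|z_k-z^*\|^2+2\lambda\big[A(z^*)-A(z_k)\big].\end{aligned}$$
The schedule $z_k$ depends only on $b_1,\dots,b_{k-1}$, so Lemma 2 applies conditionally with $b=b_k$. Writing $D_k=\mathbb E\|\tilde z_k-z^*\|^2$, we get
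$$D_k\le D_{k-1}-2\lambda\,\mathbb E\big[A(z^*)-A(z_k)\big]-\tfrac14\mathbb EQ(z_k)+Q(z^*).$$
Sum over $k$, use $D_0\le1/4$ and $D_N\ge0$, and multiply by $1/(2\lambda)=4m$. $\square$

*Proof of Theorem 1.* The first claim is Proposition 1(1). The arrivals are independent of $\bar z$, so the same proposition shows that ReST earns at least $\mathbb E[A(\bar z)-mQ(\bar z)]$ per period. The function $A-mQ$ is concave. By (7), this quantity is therefore at least
$$\sup_{z^*}\big[A(z^*)-4mQ(z^*)\big]-\frac mN.$$
By Proposition 1(2), the supremum is at least $v_S-4m/S$. Substituting $m=RT/2$ gives the third claim. Since $v_S\ge U_K$, letting $S\to\infty$ gives the second. $\square$

**Remark (computation).** The schedules need only be evaluated at archived and arriving contexts. Indeed, $z_k(c,\cdot)$ is determined by $\bar u(\cdot,c)$ together with $d(b_i,c)$ and $z_i(b_i,\cdot)$ for $i<k$.

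For a finite implementation, fix an integer $L$. Rehearse with the pseudometric $\lceil Ld\rceil/L$ and with the linear interpolation of $\bar u$ on the grid of mesh $1/L$, but top up with the true $d$. All schedules are then constant on grid cells, and $\Pi$ is isotonic regression followed by truncation. The running time is $O(LN(N+T)+T^2)$, and the policy remains exactly FH. Rounding the benchmark rule down to the grid makes it Lipschitz for the rounded distance and costs at most $R/L$ per period. Using the true $d$ increases each top-up by at most $1/L$. The regret bound thus grows by at most $2RT/L$.

The step size does not depend on $N$, and neither does the error $m$ in (7). This has a consequence when there is no initial archive.

**Corollary 1 (seasons).** *Suppose that independent contexts arrive in $J$ seasons of $T$ periods each, and that FH is required within each season. There is a policy, using neither an archive nor the value of $J$, whose expected total utility is at least $JTU_K-\frac32RT$.*

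*Proof.* Choose $0$ throughout the first season, which costs at most $RT$. Run a single rehearsal on all contexts in their order of arrival. In season $j+1$, sweep the average of $z_k$ over $(j-1)T<k\le jT$. This average depends only on earlier seasons.

By Proposition 1(1) and concavity, seasons $2,\dots,J$ together earn at least
$$\sum_{k\le(J-1)T}\mathbb E\big[A(z_k)-mQ(z_k)\big].$$
Applying (7) to the schedules of Lipschitz rules bounds this below by $(J-1)TU_K-RT/2$. $\square$

ReST can also replace the exploitation phase of CaFE when the utility is unknown as well.

**Corollary 2 (unknown utility).** *Suppose $\bar u$ belongs to a known family of $R$-Lipschitz utilities. Consider an exploration phase that ignores the archive, plays a constant $\epsilon\in[0,1]$ until a stopping time $\tau\le T$, and then, if $\tau<T$, names a member of the family. Suppose it names a wrong member with probability at most $\delta$. Then there is an FH policy with*
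$$\mathrm{Regret}\le R\big(\mathbb E\tau+T\epsilon+T\delta\big)+\frac{RT^2}{2N}.$$

*Proof.* After time $\tau$, run ReST for the named utility and the remaining horizon, and replace each decision $x_t$ by $\max(x_t,\epsilon)$. This map is nondecreasing and $1$-Lipschitz, so it preserves FH within the second phase. It also honors every precedent from the first phase.

Compare the policy, period by period, with any Lipschitz rule. Exploration costs at most $R\,\mathbb E\tau$, the floor at most $RT\epsilon$, and a wrong model at most $RT\delta$. Given a history in which the right model is named, the archive and the remaining arrivals are still independent draws from $\mathcal D$, so Theorem 1 applies. $\square$

The exploration phase of CaFE does not use $\mathcal D$. Theorem 1 of Gupta and Kamble (2018) treats a finite family in which, as $x\to0$, the expected pairwise Kullback–Leibler divergences at decision $x$ are $\Omega(x^M)$ and the outcome probabilities are bounded below by a power of $x$. With $\epsilon=T^{-1/(M+1)}$, their proof gives $\mathbb E\tau=O(T^{M/(M+1)}\log T)$ and $\delta=O(1/T)$. Their regret bound therefore survives when knowledge of $\mathcal D$ is replaced by $T^{(M+2)/(M+1)}$ unlabeled contexts.

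### 5.3. Lower bound on regret under FH

We return to the twins. The proof has two parts: an FH policy gains at most $R$ per pair over following its own precedents, and those precedents are subject to Lemma 1.

**Proposition 3.** *Suppose $N+T\le T^2/400$. There is a finite context space, with a utility that is linear in the decision, on which every FH policy satisfies*
$$\sup_{\mathcal D}\ \mathrm{Regret}\ \ge\ \frac{RT^2}{800(N+T)}.$$

*Proof.* Put $n=N+T$, $C=\lfloor T^2/(400n)\rfloor\ge1$ and $\beta=\frac14\sqrt{3C/n}$. Since $C\le n/400$, we have $\beta\le1/2$. Draw $\sigma$ uniformly and write $c_t=(j_t,a_t)$.

**Part A: Departing from precedent earns at most $R$ per pair.** Let $g_t(j)$ be the largest decision given to pair $j$ before time $t$, or $0$ if there is none. FH requires $x_t\ge g_t(j_t)$, and so $g_{t+1}(j_t)=x_t$. Within each pair, the increments $x_t-g_t(j_t)$ are nonnegative and sum to at most $1$. Hence, on every sample path,
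$$\sum_ta_tx_t\le\sum_ta_t\,g_t(j_t)+C.$$

**Part B: Following precedent loses more than that.** Each $g_t$ is computed from at most $n$ draws. By Lemma 1 and Part A, the regret averaged over $\sigma$ is at least $R(T\beta/4-C)$. Since $T/\sqrt n\ge20\sqrt C$,
$$\frac{T\beta}{4}=\frac{\sqrt3}{16}\,T\sqrt{\frac Cn}\ge\frac{20\sqrt3}{16}\,C\ge2C.$$
The average regret is thus at least $RC\ge RT^2/(800n)$. $\square$

Theorem 1 and the trivial bound give regret at most
$$\min\Big\{RT,\ \frac{RT^2}{2N}\Big\}\le\frac{3RT^2}{2(N+T)},$$
so the upper and lower bounds agree up to an absolute constant.

**Remark.** Take $n=JT$ in the proof above and apply it to each of $J\le T/400$ seasons. The same prior serves for all seasons, and the total regret is at least $RT/800$. Corollary 1 is therefore also of optimal order in this range. Zero distances are inessential in these lower bounds: placing twins at a small distance $\eta>0$ weakens each bound by at most $R\eta$ per period.

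### 5.4. Learning under FT

Under FT, a decision cannot be raised over time, so the sweep is unavailable. The rehearsal still yields a dimension-free bound, at a slower rate.

**Proposition 4.** *For every context space and all $N,T\ge1$, there is an FT policy with regret at most $\frac43RT\sqrt{T/N}$ for every $\mathcal D$.*

*Proof.* Given a schedule $z$, draw a single uniform $\theta$ and propose $p_t=q(c_t,\theta)$. Write $d_{st}=d(c_s,c_t)$. Let $x_t$ be the point nearest to $p_t$ in $\bigcap_{s<t}[x_s-d_{st},\,x_s+d_{st}]$. By induction and the triangle inequality, these intervals meet pairwise, and hence have a common point. The resulting decisions lie in $[0,1]$ and are FT.

If $x_t>p_t$, then $x_t=x_s-d_{st}$ for some $s<t$, and symmetrically if $x_t<p_t$. A second induction therefore gives
$$\min_{s\le t}(p_s+d_{st})\le x_t\le\max_{s\le t}(p_s-d_{st}).$$

Fix the contexts and $y\in[0,1)$. If $p_t\le y<x_t$, then by (1),
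$$1-\max_{s<t}z(c_s,y+d_{st})<\theta\le1-z(c_t,y).$$
This has probability $\max_{s<t}\Delta_z(c_s,c_t,y)$. Bound the maximum by the square root of the sum of squares, and apply the Cauchy–Schwarz inequality. We get $\mathbb E(x_t-p_t)_+\le\sqrt{(t-1)Q(z)}$. The event $x_t\le y<p_t$ likewise has probability at most $\max_{s<t}\Delta_z(c_t,c_s,y-d_{st})$, which gives the same bound for $\mathbb E(p_t-x_t)_+$.

Since $\sum_{t\le T}\sqrt{t-1}\le\frac23T^{3/2}$, the utility per period is at least
$$A(z)-\tfrac43R\sqrt{TQ(z)}\ \ge\ A(z)-mQ(z)-\frac{4R^2T}{9m}$$
for every $m>0$. Let $z$ be the rehearsal average $\bar z$ for this $m$. By (7) and concavity, the regret per period is at most $m/N+4R^2T/(9m)$. Choosing $m=\frac23R\sqrt{NT}$ completes the proof. $\square$

Every FT policy is FH, so Proposition 3 applies to FT as well. It does not match Proposition 4, and we do not claim a separation between the two notions.

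## 6. Conclusion

The data needed to be fair in hindsight at nearly optimal utility are governed by the number of decisions, and not by the complexity of the population. With $N$ unlabeled samples, the worst-case regret is of order $RT^2/(N+T)$, for $N$ up to order $T^2$. This holds even on spaces where no good Lipschitz rule can be learned. The advantage of FH policies over static rules, which is negligible for a few contexts and a long horizon, grows with the space quickly enough to offset the error of estimation.

Two questions remain open. The first is the exact rate under FT, which lies between the bounds of Propositions 3 and 4. The second is whether a comparable guarantee holds when the outcomes are not totally ordered, since both the sweep and the top-up use that order.
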